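# Exact Dimension-Free Pareto Sets for Robust $\mathcal L_2$ Filtering of Uncertain Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust $H_\infty$ filtering is studied for continuous-time systems of order $n$ with a known Lipschitz nonlinearity and unknown norm-bounded time-varying parameters. The objectives are the Lipschitz constant $\gamma$, the attenuation level $\mu$ and the nominal decay rate $\beta$. Two designs are given. The first has order $2n+1$, and its LMIs are feasible whenever the LMI of Abbaszadeh and Marquez is. The second stores past data and re-evaluates the nonlinearity along revised estimates. It needs LMIs whose multipliers depend on the age of the data, and it needs $\gamma$ to lie below a distance to undetectability. Both designs are exact in a dimension-free sense: plant stability and filter performance are required, with common constants, for any number of coupled copies of the plant and all input-dependent nonlinearities. In this sense the first conditions are necessary for every filter that accesses the nonlinearity only at the present input and at boundedly many points. The second conditions are necessary for every causal filter. Three-state examples show that the gap between the designs is unbounded in both $\gamma$ and $\mu$.

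*Keywords:* Lipschitz Systems, Robust Filtering, Linear Matrix Inequalities, Performance Limits, Pareto Optimization

## 1 Introduction

State estimation for uncertain Lipschitz systems has mostly been treated through sufficient conditions. De Souza, Xie and Wang [2] gave Riccati conditions for $H_\infty$ filtering under norm-bounded uncertainty. For the nominal plant, Rajamani [3] studied constant gains, and Rajamani and Cho [4] proposed the distance to unobservability as a design criterion; see [5] for corrections. Conservatism was later reduced by dynamic gains [6], incremental multipliers [7], parameter-varying reformulations [8] and general dynamic filters containing a copy of the nonlinearity [9, 10]. Recent LMI designs include [11] for linear uncertain plants and [12] for nonlinear descriptor plants. Optimization-based estimators use past data and are robustly stable under detectability assumptions [13, 14], but these results do not identify the least $\mathcal L_2$ gain. For linear plants without uncertainty, that gain is known [15].

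Our starting point is Theorem 1 of Abbaszadeh and Marquez [1]. It gives an LMI under which a constant-gain observer tolerates parametric uncertainty and a Lipschitz constant $\gamma$, with attenuation level $\mu$ and decay rate $\beta$. Like other conditions built only from norm bounds and quadratic forms, it is dimension-free: it applies unchanged to any number of copies of the plant, coupled through the nonlinearity and the uncertainty. We determine the best possible guarantees of this kind for robustly stable plants.

- **(Observer-type filters)** LMIs of fixed size characterize the triples $(\gamma,\mu,\beta)$ attainable by filters that evaluate the nonlinearity only at the present input and at boundedly many points. Such filters may be nonlinear, time-varying and of any order, but order $2n+1$ suffices.
- **(All causal filters)** A family of finite LMIs and a distance to undetectability characterize the triples attainable by arbitrary causal filters.
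- **(Decoupling)** In both classes the decay rate only restricts $\gamma$. It costs nothing in $\mu$.
- **(Separation)** For one plant, causal filters tolerate every $\gamma<\sqrt3/2$ at every decay rate, while observer-type filters need $\gamma=O(1/\beta)$. For another, causal filters attain every $\mu>0$, while observer-type filters need $\mu>1/3$.

The designs apply to the single plant of [1]. The necessity statements concern the whole family of coupled copies, so a better filter for one fixed plant is not excluded.

Several ideas are borrowed. The fixed-size gain LMIs have a form familiar from robust gain-scheduled estimation [16], and the corresponding filter is close to those of [9, 10]. For that class, our contributions are the converse and the decoupling. Indefinite least-squares costs come from linear $H_\infty$ estimation [17], the merging of two observers appears in [18], and iteration of Carleman-weighted least squares appears in [19]. The converses use replication as in [20], resisting oracles as in [21], a factorization in the style of [22], and the storage functions of [23].

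Section 2 formulates the problem, and Section 3 constructs the filters. Section 4 proves the lower bounds on the attenuation level. Section 5 identifies the two Pareto sets and compares them in an example.

## 2 Problem Statement

The plants under study are
$$
\begin{aligned}
\dot x&=(A+M_1F(t)N_1)x+\Phi(x,u)+Bw+d_1,\\
y&=(C+M_2F(t)N_2)x+Dw+d_2 ,
\end{aligned}\tag{1}
$$
with $x\in\mathbb R^n$. The matrix $F(t)$ is unknown and measurable, with $F^TF\le I$. The unknown signals $w$ and $d=(d_1,d_2)$ are locally square integrable. The model of [1] is the case $d=0$. We include $d$ to represent residual noise, and ask only for a finite gain from it.

Write $\varphi(x,t)=\Phi(x,u(t))$. We admit every $\varphi$ that is measurable in $t$ and satisfies, in the Euclidean norm,
$$
\varphi(0,t)=0,\qquad |\varphi(x,t)-\varphi(x',t)|\le\gamma|x-x'|.\tag{2}
$$
If (2) holds only on a closed convex region containing the origin, compose $\varphi$ with the projection onto that region. The guarantees then hold while the state remains there.

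A *causal filter* is a map $(y,\varphi)\mapsto\hat x$, with $\hat x$ measurable, such that $\hat x$ on $[0,T]$ is determined by $y(t)$ and $\varphi(\cdot,t)$ for $t\le T$.

A filter is of *observer type* if it also produces measurable evaluation points $v_1(t),\dots,v_{n_0}(t)$ with the following property. Suppose that, for each $t\le T$, $\tilde y(t)=y(t)$ and $\tilde\varphi(\cdot,t)$ agrees with $\varphi(\cdot,t)$ near these points. Then $(\tilde y,\tilde\varphi)$ yields the same estimate and the same points on $[0,T]$. Such a design may depend on the matrices and on $\gamma$, but it reaches $\Phi$ only through local evaluations at the present input. The observer of [1] is of this type, with $v_1=\hat x$.

### 2.1 Disturbance Attenuation Level

Let $e=x-\hat x$ and $z=He$, where $H$ is given, and put
$$
\mathcal E_a(t)=\mathrm e^{-2at}|x(0)|^2+\int_0^t\mathrm e^{-2a(t-s)}\big(|w|^2+|d|^2\big)ds .
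$$
For all admissible $\varphi,F,x(0),w,d$ and all $t,T\ge0$, we require robust stability and attenuation:
$$
|x(t)|^2+|e(t)|^2\le c\,\mathcal E_\alpha(t),\tag{3}
$$
$$
\int_0^T|z|^2\le\mu_1^2\int_0^T|w|^2+c\Big(|x(0)|^2+\int_0^T|d|^2\Big).\tag{4}
$$
Condition (3) includes stability of the plant, which the LMI of [1] also imposes.

### 2.2 Guaranteed Decay Rate

As in [1], the decay rate refers to the nominal plant. We require
$$
|e(t)|^2\le c\,\mathcal E_{\beta_1}(t)\qquad\text{when }F=0.\tag{5}
$$

The *$k$-fold replica* of (1) is obtained by replacing each of $A,B,C,D,H,M_i,N_i$ by the block-diagonal matrix of $k$ copies. In the replica, $F$ is any contraction of the enlarged size and $\varphi$ is any map on $\mathbb R^{nk}$ satisfying (2). The case $k=1$ is the plant itself.

**Definition 1.** Let $\gamma,\mu>0$ and $\beta\ge0$. The triple $(\gamma,\mu,\beta)$ is *attainable* if every replica has a causal filter satisfying (3)–(5), with constants $c,\alpha>0$, $\mu_1<\mu$ and $\beta_1>\beta$ independent of $k$. It is *observer-attainable* if the filters can be taken of observer type, with $n_0$ independent of $k$.

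Below, $c$ may change from line to line. It never depends on $k$, $\varphi$, $F$, the signals or the time horizon.

## 3 $H_\infty$ Filter Synthesis

We first show that attenuation and speed can be designed separately.

**Lemma 1.** *Let $\hat x_1$ satisfy (3) and (4) with $\mu_1<\mu$, and let $\hat x_2$ satisfy (5). Decrease $\alpha$ so that $\alpha\le\beta_1$, and put $Y_a(t)=\int_0^t\mathrm e^{-2a(t-s)}|y|^2ds$. Let $\hat x$ be the point nearest to $\hat x_2$ in the ball with center $\hat x_1$ and radius $\theta Y_{\alpha/2}^{1/2}$. For small $\theta>0$, this filter satisfies (3) with rate $\alpha/2$, (4) with some level below $\mu$, and (5).*

**Proof:** By (3), $Y_{\alpha/2}\le c\mathcal E_{\alpha/2}$, so $|\hat x-\hat x_1|^2\le c\theta^2\mathcal E_{\alpha/2}$. This gives (3). After integration it gives (4) with level $\mu_1+O(\theta)$. Fix $\theta$ so that this level is below $\mu$.

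Any $y$ is the output of the zero trajectory with $d_2=y$. Hence (3) and (5) imply $|\hat x_1|^2+|\hat x_2|^2\le cY_\alpha$. Now let $F=0$. Then
$$
|x|^2\le2|x-\hat x_2|^2+2|\hat x_2|^2\le c(\mathcal E_{\beta_1}+Y_{\alpha/2}).
$$
For $t\ge L$, apply the plant bound in (3) from time $t-L$. Since $Y_{\alpha/2}(t-L)\le\mathrm e^{\alpha L}Y_{\alpha/2}(t)$,
$$
\begin{aligned}
Y_\alpha(t)&\le\mathrm e^{-2\alpha L}\big(Y_\alpha(t-L)+cL|x(t-L)|^2\big)+c_L\mathcal E_{\beta_1}(t)\\
&\le c(1+L)\mathrm e^{-\alpha L}Y_{\alpha/2}(t)+c_L\mathcal E_{\beta_1}(t),
\end{aligned}
$$
where only $c_L$ depends on $L$. For $t<L$ we have $Y_\alpha\le c_L\mathcal E_{\beta_1}$ directly. A large $L$ therefore gives $|\hat x_2-\hat x_1|^2\le\theta^2Y_{\alpha/2}+c_L\mathcal E_{\beta_1}$. Thus $|\hat x-\hat x_2|^2\le c_L\mathcal E_{\beta_1}$, which proves (5). $\blacksquare$

To state the LMIs, let $\zeta=(x,q,p_1,p_2,w)\in\mathbb R^\nu$, where $q$ stands for $\varphi(x,t)$ and $p_i$ for $FN_ix$. Define
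$$
\begin{gathered}
\mathbf A\zeta=Ax+q+M_1p_1+Bw,\qquad \mathbf C\zeta=Cx+M_2p_2+Dw,\\
\ell(\zeta)=\gamma^2|x|^2-|q|^2,\qquad G(\zeta)=\big[\langle N_ix,N_jx\rangle-\langle p_i,p_j\rangle\big]_{i,j=1}^2 .
\end{gathered}
$$
Along plant trajectories, $\ell\ge0$ and $G\ge0$. For a $2\times2$ matrix $\Sigma\ge0$ and a scalar $\rho\ge0$, define the quadratic forms
$$
\begin{aligned}
\Theta(P,\tau)&=2x^TP\mathbf A\zeta+\tau\ell+\operatorname{tr}(\Sigma G)-\mu^2|w|^2,\\
\Pi&=|Hx|^2-\rho|\mathbf C\zeta|^2 .
\end{aligned}\tag{6}
$$

Fix an integer $m\ge0$ and a step $\Delta>0$. The unknowns are $\Sigma$, $\rho$, symmetric matrices $R,P_0,\dots,P_m$ with $0<R\le P_0$, and scalars $0\le\sigma\le\tau_0\le\dots\le\tau_m$. The LMIs are
$$
\Theta(R,\sigma)<0,\qquad \Theta(P_m,\tau_m)+\Pi<0,\tag{7a}
$$
$$
\Theta(P_j,\tau_j)+\Pi+\Delta^{-1}x^T(P_{i-1}-P_i)x<0,\qquad 1\le i\le m,\quad j\in\{i-1,i\}.\tag{7b}
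$$
For $m=0$, only (7a) remains.

**Note.** Here "$<0$" means negative definite in $\zeta$. Each form in a replica is the sum of the forms of its copies. Hence (7) holds in every replica with the same margin.

**Theorem 1.** *Consider the system (1)–(2). Suppose that (7) is feasible with $m=0$, and that there are $X>0$ and $\rho'\ge0$ with*
$$
\begin{bmatrix}A^TX+XA+2\beta X+\gamma^2I-\rho'C^TC&X\\X&-I\end{bmatrix}<0.\tag{8}
$$
*Then $(\gamma,\mu,\beta)$ is observer-attainable, and the filter for the plant itself has order $2n+1$. Without (8), conditions (3) and (4) are still met by a filter of the form*
$$
\dot{\hat x}=A_f\hat x+B_f\Phi(\hat x,u)+L_fy,\qquad\hat x(0)=0.\tag{9}
$$

**Proof:** By strictness, we may replace $\mu$ by some $\mu_1<\mu$ and assume $P:=P_0-R>0$. Put $\lambda=\tau_0-\sigma$, and let both forms in (7a) be at most $-\varepsilon|\zeta|^2$. Given $\hat x$, $\hat\varphi=\varphi(\hat x,t)$ and $y$, define
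$$
\begin{aligned}
\mathcal H(\zeta)={}&\Theta(R,\sigma)(\zeta)+2(x-\hat x)^TP\mathbf A\zeta+\lambda\big(\gamma^2|x-\hat x|^2-|q-\hat\varphi|^2\big)\\
&+|H(x-\hat x)|^2-\rho|y-\mathbf C\zeta|^2 .
\end{aligned}
$$
Its quadratic part is $\Theta(P_0,\tau_0)+\Pi$, so it is strictly concave. Let $\hat\zeta$ maximize it subject to $x=\hat x$, and set $f=\frac12P^{-1}\nabla_x\mathcal H(\hat\zeta)$. This vector is linear in $(\hat x,\hat\varphi,y)$, so $\dot{\hat x}=f$ has the form (9).

The function $\mathcal H(\zeta)-2(x-\hat x)^TPf$ is stationary at $\hat\zeta$, where its value is at most $\Theta(R,\sigma)(\hat\zeta)$. It is therefore bounded above by $-\varepsilon(|\hat\zeta|^2+|\zeta-\hat\zeta|^2)$. Evaluate it along the plant and discard the nonnegative multiplier terms. For $V=x^TRx+e^TPe$ we obtain
$$
\dot V+|z|^2-\mu_1^2|w|^2-\rho|d_2|^2\le-\varepsilon\big(|\hat x|^2+|e|^2\big)+2(Rx+Pe)^Td_1\le-2\alpha V+c|d_1|^2
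$$
for some $\alpha>0$. This gives (3) and (4).

Next, (8) remains true for some $\beta_1>\beta$. The Lyapunov function $e^TXe$ then gives (5) for
$$
\dot{\hat x}_2=A\hat x_2+\varphi(\hat x_2,t)+\tfrac12\rho'X^{-1}C^T(y-C\hat x_2),\qquad\hat x_2(0)=0.
$$
Merge the two filters by Lemma 1. The result uses two evaluation points and one additional state, $Y_{\alpha/2}$. $\blacksquare$

**Remark 1.** Every triple certified by [1, Theorem 1] satisfies these hypotheses. Let $X_1$ and $X_2$ be its Lyapunov matrices for the error and the state. Evaluate its quadratic form at $e=0$ and at $e=x$, and undo the completions of squares. The first choice gives $\Theta(X_2,1)<0$ with $\Sigma=\operatorname{diag}(2,1)$. The second gives $\Theta(X_1+X_2,2)+|Hx|^2<0$ on $\ker\mathbf C$, so (7a) holds for large $\rho$. Its error block, restricted to $\ker C$, gives (8) with $X=X_1$ and large $\rho'$.

The inclusion is strict. Take $A=-1$, $B=C=H=M_1=1$, $N_1=\frac12$ and $D=M_2=N_2=0$. The LMI of [1] requires $2X_2^2-2X_2+\frac12+\gamma^2<0$, which is impossible. Theorem 1 applies for all $\gamma<\frac12$, $\mu>0$ and $\beta\ge0$: take $R=P_0=\kappa$, $\sigma=\tau_0=\kappa/\gamma$, $\Sigma=2\kappa I$ and $\rho=1$, with $\kappa$ small and $\rho'$ large.

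We now allow the filter to revisit the past. The distance to undetectability at rate $\beta$ is
$$
\delta_\beta=\min\{|(sI-A)v|:\ \operatorname{Re}s\ge-\beta,\ v\in\mathbb C^n,\ Cv=0,\ |v|=1\},\tag{10}
$$
with $\delta_\beta=\infty$ if $C$ is injective.

**Lemma 2.** *If $\gamma<\delta_\beta$, every replica has a causal filter satisfying (5), with common constants and $\beta_1>\beta$. The matrix $A$ need not be stable, and a measured input may be added to the state equation.*

**Proof:** Choose $\beta_1>\beta$ and $\gamma<\gamma_1<\gamma_2<\delta_{\beta_1}$. Put $\bar a=\|A\|+\gamma_2$. By compactness, there is $\rho$ such that
$$
|(sI-A)v|^2+\rho|Cv|^2\ge\gamma_2^2|v|^2\qquad(\operatorname{Re}s\ge-\beta_1).
$$
For $|s|\ge\bar a$, this holds without the term in $C$.

*A weighted estimate.* Take a smooth $\chi$ supported in some interval $[-L,L]$, with $\|\chi\|_2=1$ and $\|\dot\chi\|_2\le(\gamma_2-\gamma_1)/2$. Let $a(t)$ be a fixed nondecreasing function of $t-T$ with slope at most $(\gamma_2-\gamma_1)/(2L)$. Choose it equal to $-\beta_1$ far to the left and to $\bar a$ for $t\ge T-L$. Set
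$$
W(t)=\exp\Big(\beta_1t-\int_{-\infty}^t(a+\beta_1)\Big).
$$
Then $\dot W=-aW$, and $c^{-1}\mathrm e^{\beta_1t}\le W\le\mathrm e^{\beta_1t}$ for $t\le T$.

Extend $x\in H^1(0,T)$ by $\mathrm e^{A(t-T)}x(T)$ to the right and by $\max(1+t,0)\,x(0)$ to the left. Then $g=Wx\in H^1(\mathbb R)$. For $g_\theta(t)=\chi(t-\theta)g(t)$, Plancherel's theorem gives
$$
\gamma_2^2\|g_\theta\|^2\le\|\dot g_\theta+a(\theta)g_\theta-Ag_\theta\|^2+\rho\|1_{t\le T}\,Cg_\theta\|^2 ,
$$
because either $g_\theta$ vanishes after $T$ or $a(\theta)=\bar a$. Moreover,
$$
\dot g_\theta+a(\theta)g_\theta-Ag_\theta=\chi(t-\theta)W(\dot x-Ax)+\big[\dot\chi(t-\theta)+(a(\theta)-a(t))\chi(t-\theta)\big]g .
$$
The last term has norm at most $(\gamma_2-\gamma_1)\|g\|$ in $L^2(dt\,d\theta)$. Integrate over $\theta$ and use the triangle inequality. The interval $[-1,0]$ contributes at most $\kappa^2|x(0)|^2$ to the squared right side, for a fixed $\kappa\ge1$. With all integrals now over $[0,T]$,
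$$
\gamma_1\|Wx\|\le\|\mathcal Lx\|,\qquad\mathcal Lx:=\big(W(\dot x-Ax),\ \sqrt\rho\,WCx,\ \kappa x(0)\big).\tag{11}
$$

*The filter.* Map $v\in L^2(0,T)$ to the minimizer over $x\in H^1(0,T)$ of
$$
\big\|\mathcal Lx-\big(W\varphi(v,\cdot),\ \sqrt\rho\,Wy,\ 0\big)\big\| .
$$
By (11), this map is a contraction of ratio $\gamma/\gamma_1$ in the norm $\|Wv\|$. Let $v_T$ be its fixed point.

Let $F=0$, and absorb $Bw$ and $Dw$ into $d$. For the true state, $\mathcal L(x-v_T)$ is the orthogonal projection onto the range of $\mathcal L$ of
$$
\big(W[\varphi(x,\cdot)-\varphi(v_T,\cdot)+d_1],\ -\sqrt\rho\,Wd_2,\ \kappa x(0)\big).
$$
Hence $(1-\gamma/\gamma_1)^2\|\mathcal L(x-v_T)\|^2\le c\,\mathrm e^{2\beta_1T}\mathcal E_{\beta_1}(T)$. Integrating the derivative of $\mathrm e^{2\beta_1t}|x-v_T|^2$ and using (11) gives $|x(T)-v_T(T)|^2\le c\mathcal E_{\beta_1}(T)$.

Start from $\hat x(0)=0$, set $\hat x(T)=v_T(T)$ at positive integer times, and run the nominal model in between. Gronwall's inequality gives (5). The identity $\varphi(0,t)=0$ was not used, so a measured input can be included in $\varphi$. $\blacksquare$

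**Theorem 2.** *Consider the system (1)–(2). If (7) is feasible for some $m$ and $\Delta$, and $\gamma<\delta_\beta$, then $(\gamma,\mu,\beta)$ is attainable.*

**Proof:** By Lemmas 1 and 2, it suffices to obtain (3) and (4). Assume at first that $d_1=0$.

For $s\le0$, let $P(s)$ and $\tau(s)$ interpolate the values $P_i,\tau_i$ linearly at $s=-i\Delta$, and let them be constant for $s\le-m\Delta$. Put $\tau(s)=\sigma$ for $s>0$, so that $\tau$ is nonincreasing. By (7), for some $\varepsilon>0$ and almost all $s<0$,
$$
x^T\dot P(s)x+\Theta(P(s),\tau(s))+\Pi\le-\varepsilon|\zeta|^2,\qquad\Theta(R,\sigma)\le-\varepsilon|\zeta|^2.\tag{12}
$$
Set $\kappa=1+2\|\mathbf A\|$ and $c_0=\varepsilon+\max_i\|P_i\|$. Choose $h>0$ with $h\kappa(\gamma^2\tau_m+\|H\|^2)\le\varepsilon$, and put
$$
t_j=jh,\qquad\omega_j(t)=\tau(t-t_{j+1})-\tau(t-t_j)\ge0.
$$
The weight $\omega_j$ vanishes after $t_{j+1}$, and $\int\omega_j\le h\tau_m$.

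*The filter.* Let $\mathcal T_j$ be the Hilbert space of solutions of $\dot x=\mathbf A\zeta$ on $[0,t_{j+1}]$, with $\|\zeta\|^2=|x(0)|^2+\int|\zeta|^2$. On this space, $\sup|x|^2\le\kappa\|\zeta\|^2$. Define recursively
$$
\begin{aligned}
J_j(\zeta)={}&c_0|x(0)|^2-x(t_{j+1})^TRx(t_{j+1})+\int_0^{t_{j+1}}\big(\mu^2|w|^2-\operatorname{tr}(\Sigma G)-\sigma\ell\big)\\
&+\rho\int_0^{t_j}|y-\mathbf C\zeta|^2+\sum_{i<j}K_i(\zeta),\\
K_i(\zeta)={}&\int_0^{t_{i+1}}\omega_i\big(|q-\varphi(v_i,t)|^2-\gamma^2|x-v_i|^2\big)-\int_{t_i}^{t_{i+1}}|H(x-v_i)|^2 .
\end{aligned}
$$
Here $v_i$ is the state component of the minimizer $\zeta_i$ of $J_i$ on $\mathcal T_i$. Set $\hat x=v_j$ on $[t_j,t_{j+1})$. This is causal, since $J_j$ uses data only up to $t_j$.

*Convexity.* For $t>0$ we have $\sigma+\sum_{i<j}\omega_i(t)=\tau(t-t_j)$. The quadratic part of $J_j$ is therefore
$$
Q_j=c_0|x(0)|^2-x(t_{j+1})^TRx(t_{j+1})-\int_0^{t_{j+1}}\Theta(0,\tau(t-t_j))-\int_0^{t_j}\Pi .
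$$
Integrate the first inequality of (12) over $[0,t_j]$ with $s=t-t_j$, and the second over $[t_j,t_{j+1}]$. This gives
$$
Q_j\ge x(0)^T\big(c_0I-P(-t_j)\big)x(0)+x(t_j)^T(P_0-R)x(t_j)+\varepsilon\int|\zeta|^2\ge\varepsilon\|\zeta\|^2 .
$$
Thus $\zeta_j$ exists and is unique, and
$$
J_j(\zeta)\ge\min J_j+\varepsilon\|\zeta-\zeta_j\|^2.\tag{13}
$$

*The minima are nonnegative.* The choice of $h$ gives $K_j(\zeta)\ge-\varepsilon\|\zeta-\zeta_j\|^2$, so $J_j+K_j\ge\min J_j$. For $\zeta\in\mathcal T_{j+1}$,
$$
J_{j+1}-J_j-K_j=\rho\int_{t_j}^{t_{j+1}}|y-\mathbf C\zeta|^2-\int_{t_{j+1}}^{t_{j+2}}\Theta(R,\sigma)\ge0 .
$$
Hence $\min J_{j+1}\ge\min J_j\ge\min J_0=0$.

*Performance.* Evaluate (13) on the true trajectory. There $\ell\ge0$, $G\ge0$ and, by (2), $K_i\le-\int_{t_i}^{t_{i+1}}|z|^2$. By causality we may set $w$ and $d_2$ to zero after $T$. It follows that $\int_0^T|z|^2$ and $(\varepsilon/\kappa)|e(T)|^2$ are each at most
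$$
c_0|x(0)|^2+\int_0^T\big(\mu^2|w|^2+\rho|d_2|^2\big).
$$
The second inequality of (12) gives the same bound for $x(T)^TRx(T)$.

Finally, (7) remains feasible when $(A,B,D,\mu)$ is replaced by $(A+\alpha I,[B\ \ \theta I],[D\ \ 0],\mu_1)$, for small $\alpha,\theta>0$ and some $\mu_1<\mu$. Apply the construction to these data, with disturbance $(w,d_1/\theta)$ and all signals multiplied by $\mathrm e^{\alpha t}$. The transformed nonlinearity $\mathrm e^{\alpha t}\varphi(\mathrm e^{-\alpha t}x,t)$ satisfies (2). We obtain (3), and for every $T$,
$$
\int_0^T\mathrm e^{2\alpha t}\big(|z|^2-\mu_1^2|w|^2-c|d|^2\big)dt\le c_0|x(0)|^2 .
$$
Integration by parts against the decreasing function $\mathrm e^{-2\alpha t}$ gives (4). $\blacksquare$

**Remark 2.** Each $J_j$ defines a strictly convex linear-quadratic problem whose Hessian is independent of the data. The nonlinearity is re-evaluated only on a window of length $m\Delta+h$. The filter of Lemma 2 iterates linear least-squares problems. Both filters store past signals, and neither needs nonconvex optimization.

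## 4 Limits of Robustness Against Nonlinearity and Uncertainty

Throughout this section, assume that every replica has a causal filter satisfying (4), and that
$$
\int_0^T|x|^2\le c\Big(|x(0)|^2+\int_0^T\big(|w|^2+|d|^2\big)\Big),\tag{14}
$$
with constants independent of $k$. Condition (3) implies (14). In the *observer case*, the filters are also of observer type with a common $n_0$.

### 4.1 Trajectory-Wise Analysis

We use Kirszbraun's theorem [24]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

**Lemma 3.** *Let $\zeta(s)$, $s\in\mathbb R$, be a smooth compactly supported signal of some replica, and put $r=(\dot x-\mathbf A\zeta,\ 1_{s<0}\,\mathbf C\zeta)$. Suppose that $\eta\ge0$ and*
$$
\int_{\mathbb R}G\ge-\eta I,\qquad\int_{\mathbb R}\ell\ge-\eta,\qquad\int_{-\infty}^t\ell\ge-\eta\quad(t\le0).\tag{15}
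$$
*In the observer case, the last condition is needed only for $t=0$. Then, with $c$ independent of $\zeta$ and $\eta$,*
$$
\begin{aligned}
\int_{-\infty}^0|Hx|^2&\le\mu_1^2\int_{\mathbb R}|w|^2+c\Big(\eta+\int_{\mathbb R}|r|^2\Big),\\
\int_{\mathbb R}|x|^2&\le c\Big(\int_{\mathbb R}|w|^2+\eta+\int_{\mathbb R}|r|^2\Big).
\end{aligned}\tag{16}
$$

**Proof:** We superpose time shifts of $\zeta$ in randomly chosen copies of the plant. Let $\zeta$ be supported in $[-S,S]$. Fix $h>0$, a multiple $T$ of $h$, and an integer $b\ge2$.

A *word* $a$ has one letter $a_j\in\{1,\dots,b\}$ for each $j$ with $-S\le jh\le T+S$. Write $a|j$ for its prefix ending at $j$, and assign orthonormal vectors $f_{a|j}$ to the distinct prefixes. For $0\le t\le T$, define the replica signals
$$
\zeta_a(t)=\sqrt h\sum_jf_{a|j}\otimes\zeta(t-jh),\qquad y_a(t)=\sqrt h\sum_{jh\le t}f_{a|j}\otimes\mathbf C\zeta(t-jh).
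$$
Call a letter *revealed* at time $t$ if $jh\le t$, and *hidden* otherwise. The output $y_a(t)$ depends only on revealed letters. Let $a$ be uniformly random.

Comparing Riemann sums with (15) gives a positive $\eta_h=\eta+O(h)$, independent of $T$ and $b$, such that
$$
G(\zeta_a)\ge-\eta_hI,\qquad\ell(\zeta_a)\ge-\eta_h,\qquad h\sum_{j\ge i}\ell(\zeta(t-jh))\ge-\eta_h.\tag{17}
$$
The last bound holds for every hidden position $i$, or for the first one in the observer case.

*Step 1: the uncertainty.* Let $\epsilon_1,\epsilon_2$ be auxiliary orthonormal vectors. Send $(N_ix_a,\sqrt{\eta_h}\,\epsilon_i)$ to $p_{i,a}$ for $i=1,2$, and send the orthogonal complement of these two vectors to zero. By (17), this linear map is a contraction. Its restriction to the first component is a contraction $F_a(t)$, continuous in $t$, with $|p_{i,a}-F_aN_ix_a|\le\sqrt{\eta_h}$.

*Step 2a: the nonlinearity for causal filters.* Fix $t$ and the revealed letters. If two compatible words first differ at $i$, then
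$$
\ell(\zeta_a-\zeta_{a'})=2h\sum_{j\ge i}\ell(\zeta(t-jh))\ge-2\eta_h .
$$
Take auxiliary orthonormal vectors $\epsilon_a$. The map sending $0$ to $0$ and $(x_a,\sqrt{\eta_h}\,\epsilon_a/\gamma)$ to $q_a$ is then $\gamma$-Lipschitz. Extend it by Kirszbraun's theorem and set the auxiliary argument to zero. The resulting map satisfies (2) and misses each $q_a$ by at most $\sqrt{\eta_h}$.

Hold these maps constant on the intervals of a fine time partition containing all multiples of $h$. This gives an admissible $\varphi_a$ with $|\varphi_a(x_a,t)-q_a|\le2\sqrt{\eta_h}$. Since $\varphi_a(\cdot,t)$ depends only on revealed letters, so does the estimate $\hat x_a(t)$ produced from $(y_a,\varphi_a)$.

*Step 2b: the nonlinearity in the observer case.* Split $\zeta_a=\zeta'+\zeta''$ into its revealed and hidden terms. These are orthogonal, and the norms of their components do not depend on $a$. Put
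$$
\xi=\big(|x''|^2+\eta_h/\gamma^2\big)^{1/2},\qquad\lambda=|q''|/\xi,\qquad\kappa=(\gamma^2-\lambda^2)^{1/2}.
$$
By (17), $\lambda\le\gamma$ and $|q'|^2\le\gamma^2|x'|^2+\kappa^2\xi^2$. Hence the least-norm solution $(c_1,c_2)$ of $|q'|=c_1\gamma|x'|+c_2\kappa\xi$ has norm at most one. Consequently
$$
\left\|\begin{bmatrix}c_1\gamma&c_2\kappa\\0&\lambda\end{bmatrix}\right\|\le\gamma .
$$

Let a bar denote normalization of a vector, with $\bar0=0$. Run the filter on $y_a$ and $\varphi_a^0(v,t)=c_1\gamma\langle v,\bar x'\rangle\bar q'$. Its estimate $\hat x_a(t)$ and evaluation points $v_i(t)$ depend only on revealed letters.

Let $\mathcal P$ be the orthogonal projector onto the span of $x',v_1,\dots,v_{n_0}$, and put $\mathbf n=(I-\mathcal P)x''/\xi$. Choose a smooth 1-Lipschitz function $g$ that vanishes near zero and satisfies $|g(s)-s|\le\sqrt{\eta_h}$. Define
$$
\varphi_a(v,t)=\varphi_a^0(v,t)+g(\langle v,\mathbf n\rangle)\big(c_2\kappa\,\bar q'+\lambda\,\bar q''\big).
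$$
We have $\mathbf n\perp x'$, $|\mathbf n|\le1$ and $q'\perp q''$, so the matrix bound shows that $\varphi_a$ is admissible. It agrees with $\varphi_a^0$ near every $v_i$. The filter therefore returns the same $\hat x_a$ on $(y_a,\varphi_a)$.

Since $\xi-\langle x_a,\mathbf n\rangle=(\eta_h/\gamma^2+|\mathcal Px''|^2)/\xi$, we obtain
$$
|\varphi_a(x_a,t)-q_a|\le(1+\gamma)\sqrt{\eta_h}+\gamma|\mathcal Px''| .
$$
Given the revealed letters, each hidden $f_{a|j}$ is uniform on at least $b$ orthonormal vectors, and different positions use orthogonal subspaces. The triangle and Cauchy–Schwarz inequalities give $\mathbb E\langle v,x''\rangle^2\le|x''|^2/b$ for every unit vector $v$ determined by those letters. Thus $\mathbb E|\mathcal Px''|^2\le(n_0+1)|x''|^2/b$.

*Step 3: averaging.* In either case, define $d_a$ so that $x_a,y_a,w_a,F_a,\varphi_a$ satisfy (1) exactly. Uniformly in $t$ and $T$,
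$$
\mathbb E|d_a(t)|^2\le2h\sum_j|r(t-jh)|^2+c\eta_h+O(1/b).
$$
The estimate depends only on revealed letters, so its mean squared error is at least the conditional variance:
$$
\mathbb E|H(x_a-\hat x_a)(t)|^2\ge(1-1/b)\,h\sum_{jh>t}|Hx(t-jh)|^2 .
$$
Each sum $h\sum_j\psi(t-jh)$ has mean $\int_{\mathbb R}\psi$ over $[0,T]$, and $|x_a(0)|$ is independent of $T$. Take expectations in (4) and (14) and divide by $T$. Letting $T\to\infty$, then $b\to\infty$, then $h\to0$ gives (16). $\blacksquare$

### 4.2 Multiplier Analysis

Let $E\zeta=x$ and $\mathcal DZ=\mathbf AZE^T+EZ\mathbf A^T$. For a quadratic form $f(\zeta)=\zeta^TM\zeta$, write $f[Z]=\operatorname{tr}(MZ)$. We regard a matrix $\zeta$ with $k$ columns as a signal of the $k$-fold replica, so that $f(\zeta)=f[\zeta\zeta^T]$.

**Lemma 4.** *Let $Z(s)\ge0$ be a smooth $\nu\times\nu$ matrix function with $E\dot ZE^T=\mathcal DZ$, and let $\eta>0$. There is a smooth square matrix function $\zeta$ with $\zeta\zeta^T=Z+\eta I$ and $|\dot x-\mathbf A\zeta|^2\le\nu\|\mathbf A\|^2\eta$.*

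**Proof:** Put $Y=(Z+\eta I)^{1/2}$, $X=EY$ and $K=\mathbf AZY^{-1}-\dot X$. The hypothesis says that $KX^T$ is skew-symmetric. With $X^+=X^T(XX^T)^{-1}$, the matrix
$$
\Omega=X^+K-(X^+K)^T+X^+XK^T(X^+)^T
$$
is skew-symmetric and satisfies $X\Omega=K$. The solution of $\dot U=\Omega U$, $U(0)=I$, is orthogonal. Then $\zeta=YU$ has the required Gram matrix, and $\dot x=\mathbf A\zeta-\eta\mathbf AY^{-1}U$. $\blacksquare$

**Proposition 1.** *Under the assumptions of this section, for every $\mu>\mu_1$ the LMIs (7) are feasible whenever $\Delta$ is small enough and $m\Delta$ is large enough. In the observer case they are feasible with $m=0$.*

**Proof:** Consider the convex cone of the following unknowns:

- a symmetric $P\in C^1(\mathbb R)$, constant near each of $\pm\infty$;
- a continuous nonincreasing $\tau$ on $(-\infty,0]$, constant near $-\infty$, and constant throughout in the observer case;
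- $0\le\sigma\le\tau(0)$, $\Sigma\ge0$ and $\rho\ge0$.

We claim that some choice satisfies
$$
\begin{aligned}
\Lambda^-(s)&:=x^T\dot Px+\Theta(P,\tau)+\Pi<0&&\text{on }[-\infty,0],\\
\Lambda^+(s)&:=x^T\dot Px+\Theta(P,\sigma)<0&&\text{on }[0,\infty].
\end{aligned}\tag{18}
$$

*Step 1: separation.* Suppose not. Separate the convex set of pairs $(\Lambda^-,\Lambda^+)$ from the open cone of negative definite continuous pairs on these two compact intervals. The Hahn–Banach and Riesz theorems give finite positive semidefinite matrix measures $Z^-,Z^+$, not both zero, such that
$$
\int\Lambda^-[dZ^-]+\int\Lambda^+[dZ^+]\ge0
$$
for every choice. Put $Z=Z^-+Z^+$, and let $\bar Z^-$ and $\bar Z$ be the total masses. Setting all unknowns to zero, and then scaling them within the cone, gives
$$
|Hx|^2[\bar Z^-]\ge\mu^2|w|^2[\bar Z],\tag{19}
$$
$$
\mathbf CZ^-=0,\qquad G[\bar Z]\ge0,\qquad\ell[\bar Z]\ge0,\qquad\int\tau\,\ell[dZ^-]\ge0,\tag{20}
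$$
the last for every permitted $\tau$.

Compactly supported choices of $P$ give $(EZE^T)'=\mathcal DZ$ on $\mathbb R$, in the sense of distributions. Hence $EZE^T$ has a bounded density there, and no atom at $0$. Now take $P$ to be a smooth step and move it to either end of the line. This shows that the atoms $Z_{\pm\infty}$ satisfy $\mathcal DZ_{\pm\infty}=0$.

*Step 2: from measures to signals.* Convolve the restriction of $Z$ to $\mathbb R$ with a smooth probability density $\chi_\theta$ supported in $[0,\theta]$. The result $Z_\theta$ satisfies the hypothesis of Lemma 4, and $\mathbf CZ_\theta(s)=0$ for $s<0$. For $t\le0$,
$$
\ell[Z_{-\infty}]+\int_{-\infty}^t\ell[Z_\theta]=\int\tau_t\,\ell[dZ^-],\qquad\tau_t(s)=\int_{-\infty}^{t-s}\chi_\theta .\tag{21}
$$
For general causal filters, (21) is nonnegative by (20). Letting $t\to-\infty$ also gives $\ell[Z_{-\infty}]\ge0$.

In the observer case we need only $t=0$. As $\theta\to0$, (21) then tends to $\ell[\bar Z^-]-\ell[Z^-(\{0\})]$. This is nonnegative by (20), because the atom at $0$ has no state component.

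Apply Lemma 4, with $\eta=L^{-2}$, to $Z_\theta$ and to the constant functions $Z_{-\infty}$ and $Z_{+\infty}$. Take a smooth $0\le\psi\le1$ supported in $[-1,1]$, with $\psi(0)=1$. Multiply the three signals respectively by
$$
\psi(s/L),\qquad\frac{\psi(s/L+2)}{\sqrt L\,\|\psi\|_2},\qquad\frac{\psi(s/L-2)}{\sqrt L\,\|\psi\|_2},
$$
and place them in separate copies.

As $L\to\infty$, the residual of the combined signal satisfies $\int|r|^2=O(1/L)$. The total Gram matrix tends to $\bar Z$. The Gram matrix of the middle part tends to $Z_\theta$ in $L^1$, and the part built from $Z_{-\infty}$ lies entirely before it. By (20) and (21), conditions (15) hold with an error that vanishes as $L\to\infty$ and then $\theta\to0$. In this limit, Lemma 3 gives
$$
|Hx|^2[\bar Z^-]\le\mu_1^2|w|^2[\bar Z],\qquad|x|^2[\bar Z]\le c\,|w|^2[\bar Z].
$$
By (19), the $w$ block of $\bar Z$ vanishes, and hence so does its $x$ block. By (20), its $q$ and $p_i$ blocks vanish too. Thus $\bar Z=0$, a contradiction. This proves (18).

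*Step 3: finite LMIs.* By compactness, $\Lambda^\pm\le-2\varepsilon|\zeta|^2$ for some $\varepsilon>0$. Put $f=\Theta(0,\sigma)+\varepsilon|\zeta|^2$. Square-integrable solutions of $\dot x=\mathbf A\zeta$ on $[0,\infty)$ exist for every $x(0)$, because $q$ is free. Each satisfies
$$
\int_0^\infty f\le x(0)^TP(0)x(0)-\varepsilon\int_0^\infty|\zeta|^2 .
$$
The functional $\int f$ is therefore uniformly concave for fixed $x(0)$, and its maximizer is linear in $x(0)$. Its maximum is a form $x(0)^TRx(0)$ with $R\le P(0)$.

Concatenation of trajectories gives
$$
x(0)^TRx(0)\ge\int_0^tf+x(t)^TRx(t).
$$
Letting $t\downarrow0$ yields $\Theta(R,\sigma)\le-\varepsilon|\zeta|^2$. In particular, $A^TR+RA<0$. Since (14) makes $A$ Hurwitz, $R>0$.

For general causal filters, take $P_i=P(-i\Delta)$ and $\tau_i=\tau(-i\Delta)$. The difference quotients converge uniformly to $\dot P$, so (7) holds for small $\Delta$ and large $m\Delta$.

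In the observer case $\tau$ is constant, and the same argument applies on $(-\infty,0]$. For given $x(0)$, the maximum of $\int_{-\infty}^0(\Theta(0,\tau)+\Pi+\varepsilon|\zeta|^2)$ is a form $-x(0)^TP_0x(0)$, with $P_0\ge P(0)\ge R$. Concatenation gives $\Theta(P_0,\tau)+\Pi\le-\varepsilon|\zeta|^2$. This is (7) with $m=0$. $\blacksquare$

**Remark 3.** Step 2a of Lemma 3 uses finitely many maps. They can be written as one function $\Phi(x,u)$, with an input that depends only on revealed letters. The lower bound for causal filters thus also covers filters tailored to a known $\Phi$, provided their constants are uniform and they have no preview of $u$.

## 5 Combined Performance and the Exact Pareto Sets

We can now show that neither design can be improved within its class.

**Theorem 3.** *Consider the system (1)–(2), with attainability understood in the dimension-free sense of Definition 1.*

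1. *The triple $(\gamma,\mu,\beta)$ is observer-attainable if and only if (7) with $m=0$ and (8) are feasible.*
2. *The triple $(\gamma,\mu,\beta)$ is attainable if and only if (7) is feasible for some finite $m$ and $\Delta>0$, and $\gamma<\delta_\beta$.*

**Proof:** Theorems 1 and 2 give sufficiency, and Proposition 1 gives the necessity of (7). It remains to treat the decay conditions.

Suppose that $\gamma\ge\delta_\beta$, and let $(s,v)$ attain (10). Identify the state space of the 2-fold replica with $\mathbb C^n$. The map $\varphi(x)=(sI-A)vv^*x$ is admissible. Both undisturbed nominal trajectories $\pm\mathrm e^{st}v$ give $y=0$. At each time, one of them therefore has error at least $\mathrm e^{-\beta t}$. This contradicts (5) and completes part 2.

For part 1, put $A_\beta=A+\beta I$ and multiply all signals by $\mathrm e^{\beta t}$. By (5), the replicas of
$$
\dot x=A_\beta x+\varphi(x,t)+d_1,\qquad y=Cx+d_2
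$$
have observer-type filters with $\int_0^T|e|^2\le c(|x(0)|^2+\int_0^T|d|^2)$. Fix $K>\|A_\beta\|+\gamma$, and consider the auxiliary plant
$$
\dot x=(A_\beta-KI)x+\varphi(x,t)+w+d_1,\qquad y_1=Cx+d_2,\qquad y_2=w-Kx+d_3,
$$
with $H=I$ and no parametric uncertainty. It satisfies (14), and its state obeys $\dot x=A_\beta x+\varphi(x,t)+y_2+d_1-d_3$.

Let $\dot x^\circ=A_\beta x^\circ+\varphi(x^\circ,t)+y_2$ with $x^\circ(0)=0$. Estimate $x-x^\circ$ by the filter above, using the output $y_1-Cx^\circ$ and the admissible nonlinearity $\varphi(x^\circ+\cdot\,,t)-\varphi(x^\circ,t)$. Adding $x^\circ$ gives an observer-type filter for the auxiliary plant. It has one more evaluation point and satisfies (4) with $\mu_1=0$.

By Proposition 1, (7) holds for this plant with $m=0$ and $\mu=1/K$. Substituting $p_i=0$ and $w=Kx$ gives
$$
2x^TP_0(A_\beta x+q)+\tau_0\ell-\rho|Cx|^2<0 .
$$
Taking $x=0$ shows that $\tau_0>0$. Division by $\tau_0$ gives (8). $\blacksquare$

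**Remark 4.** Condition (7) does not contain $\beta$, and the decay conditions do not contain $\mu$. In each class there is therefore a single trade-off curve between $\gamma$ and $\mu$, and $\beta$ only cuts it off in $\gamma$. For fixed $\gamma,m,\Delta$, minimizing $\mu^2$ is a semidefinite program. Its value tends to the causal optimum as $\Delta\to0$ and $m\Delta\to\infty$. Feasibility is monotone in $\gamma$, so $\gamma$ can be maximized by bisection.

**Example:** Let
$$
A=J-2I,\qquad J=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix}.
$$
For $\kappa>0$, the signals
$$
x=\mathrm e^{\kappa t}(0,t,1)^T,\qquad q=-\mathrm e^{\kappa t}(t,0,0)^T\qquad(t\le0)\tag{22}
$$
satisfy $\dot x=(J+\kappa I)x+q$ and $\int|x|^2=(1+2\kappa^2)\int|q|^2$.

*(a) The Lipschitz constant.* Take $C=[1\ 0\ 0]$, $\|M_1\|\|N_1\|\le0.4$ and $\beta>2$. The other matrices are arbitrary. We have $A+A^T\le-(4-\sqrt2)I$ and $\sqrt3+0.8<4-\sqrt2$. Hence (7a) is feasible for every $\gamma<\sqrt3/2$ and large $\mu$, with $R=P_0$ a multiple of $I$.

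For $v=(0,v_2,v_3)$ and $\lambda=s+2$,
$$
|(sI-A)v|^2=|v_2|^2+|\lambda v_2-v_3|^2+|\lambda v_3|^2 .
$$
The minimum over unit vectors is $1-|\lambda|+|\lambda|^2$, so $\delta_\beta=\sqrt3/2$. Theorem 2 thus admits every $\gamma<\sqrt3/2$ at every decay rate, with $\mu$ independent of $\beta$.

On the other hand, integrate (8) along (22) with $\kappa=\beta-2$. Every observer-attainable triple, including every triple certified by [1], must satisfy
$$
\gamma<\big(1+2(\beta-2)^2\big)^{-1/2}.
$$
At $\beta=12$ this gives $\gamma<0.071$, against $0.866$. The ratio grows without bound as $\beta\to\infty$.

For constant-gain observers the obstruction is present without replication. With gain $(l_1,l_2,l_3)^T$ and $\Phi(x)=(\pm\gamma x_3,0,0)^T$, the error polynomial in $\lambda$ is
$$
\lambda^3+l_1\lambda^2+(l_2\pm\gamma l_3)\lambda+l_3 .
$$
If its roots have real part at most $-\kappa$, then $l_2/l_3\pm\gamma=-\sum_i\lambda_i^{-1}\in(0,3/\kappa]$. A gain that works for both signs therefore needs $\gamma<3/(2\kappa)$.

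*(b) The attenuation level.* Keep $A$. Take $B=H=I$, no parametric uncertainty, the output $y=(x_1,\ w-3x)$, and $1/\sqrt3\le\gamma<\sqrt3/2$. Up to the noise $d$, the state obeys $\dot x=(J+I)x+\varphi(x,t)+y_2$. By the computation in (a), Lemma 2 applies to this equation at every rate, and its error bound does not involve $w$. Hence every $\mu>0$ is attainable.

Now integrate the second inequality of (7a), with $m=0$, along (22) with $\kappa=1$ and $w=3x$. Here $\mathbf C\zeta=0$ and $\int\ell\ge0$, so $(1-9\mu^2)\int|x|^2<0$. Every observer-attainable triple therefore has $\mu>1/3$.

## 6 Conclusion

The sufficient condition of [1] has been replaced by two exact descriptions of the dimension-free triples $(\gamma,\mu,\beta)$. For observer-type filters, LMIs of fixed size are necessary and sufficient, and order $2n+1$ is enough. For arbitrary causal filters, the description uses age-dependent multipliers and the distance to undetectability. In neither class does the decay rate compete with the attenuation level. Re-evaluating the nonlinearity along past estimates can improve both $\gamma$ and $\mu$ by unbounded factors. We have not determined the optimum for a single unreplicated plant, or an a priori bound on $m$ for a given accuracy.
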